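# The Deterministic Capacity of 4-Node Relay Networks with Arbitrary Multicast and of Equal-Gain 6-Node Networks with Private Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the deterministic capacity region of the full-duplex four-node relay network with no direct links in which every node has a message for every nonempty subset of the other nodes. The uplink and downlink gains are arbitrary, and the region is given by an explicit linear program. We also determine the capacity region of the six-node network with private messages, when the channels are reciprocal and the four largest gains are equal. The six-node result uses the published description of the linear ordering polytope on six elements. In both networks the one-sided genie bounds can be loose. We derive the missing upper bounds and meet them with linear schemes.

## I. Introduction

The deterministic model of Avestimehr, Diggavi and Tse [1] replaces a noisy link by a number of noiseless bit levels. In [2], it was used to find the capacity region of the multi-pair bidirectional relay network. The authors of [3] introduced the one-sided genie bound and the detour schemes, and the three-node network with private messages was solved in [4]. Then Zewail, Nafie, Mohasseb and El Gamal [5] proved that the genie bounds give the capacity region for four nodes with private messages and reciprocal channels. They expected genie bounds and detours to suffice for any number of nodes. The genie bounds were later stated to be tight for four nodes with non-reciprocal channels [6], and for the degrees of freedom of the $K$-user MIMO network whose relay has no more antennas than a user [7].

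Common messages were considered in [8], for three nodes with reciprocal channels. The inner and outer bounds obtained there meet when the two largest gains are equal, and the general case was left open.

With equal gains, the downlink is an index coding problem. The authors of [9] gave a six-node example in which a linear code beats coding along cycles. In [10], linear programming duality was used to show that cycles suffice for planar private demands. The case of one multicast message per node was solved in [11].

This paper extends the theorem of [5] in two directions. First, we solve the four-node network with all 28 multicast messages and arbitrary gains. This contains the network of [5] and settles the problem of [8]. Second, we solve the reciprocal six-node network with private messages when the four largest gains are equal. There, both the genie bounds and the detour schemes fall short. Our bounds also show that [6, Theorem 2] needs a further inequality when the uplink and downlink gains are ordered differently, and that [7, Theorem 1] needs further inequalities when $K\ge6$.

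Section II gives the model and the results. Section III contains the schemes and Section IV the upper bounds. Numerical examples are in Section V, and Section VI concludes.

## II. Main Result

The nodes $V=\{1,\dots,K\}$ communicate only through a relay, which has no messages of its own. In each channel use, node $i$ sends $m_i$ bits. The relay receives the modulo-2 sum of these vectors, padded with trailing zeros. The relay sends a binary vector, of which node $i$ receives the first $n_i$ bits. All terminals are full duplex and may use everything they have received earlier.

We label the nodes so that $n_1\le\dots\le n_K$, which reverses the labeling of [5]. No order is imposed on the $m_i$. Let $m(S)=\max_{i\in S}m_i$ and $n(S)=\max_{i\in S}n_i$.

A message $e=(i,T)$ has a sender $i$, a nonempty set of receivers $T\subseteq V\setminus\{i\}$, and a rate $R_e$. It is *private* if $T=\{j\}$, and is then written $ij$. The messages are independent and uniform. The capacity region is the closure of the set of rate tuples achievable with vanishing error probability.

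A *bundle* $b$ is a nonempty set of messages with distinct senders. Give each of its senders $i$ a variable $y_i$, and put $y_j=0$ for every other node. The binary matrix $M_b$ has one column for each sender and one row

$$y_i+y_j\qquad\text{for each }(i,T)\in b\text{ and each } j\in T.$$

This row belongs to receiver $j$. Let $u_b(S)$ be the rank of the columns of the senders in $S$, and let $d_b(S)$ be the rank of the rows of the receivers in $S$.

**Theorem 1.** *Let $K=4$, with arbitrary gains and all multicast messages. A rate tuple is in the capacity region if and only if there are weights $\lambda_b\ge0$ on the bundles such that*

$$R_e\le\sum_{b\ni e}\lambda_b\quad\text{for every message } e,\tag{1}$$

$$\sum_b\lambda_bu_b(S)\le m(S),\qquad \sum_b\lambda_bd_b(S)\le n(S)\quad\text{for every nonempty } S\subseteq V.\tag{2}$$

For a partial order $P$ on $V$, let $x^P_{ij}$ be $1$ if $i\prec j$, $0$ if $j\prec i$, and $\frac12$ if $i$ and $j$ are incomparable. The *chevron* is the partial order generated by

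$$1\prec3\prec5,\qquad 2\prec4\prec5,\qquad 1\prec6,\qquad 2\prec6.$$

Let $\mathcal P$ consist of all linear orders on six nodes and all relabelings of the chevron and of its reverse.

**Theorem 2.** *Let $K=6$, with private messages only, $m_i=n_i$ for all $i$, and $n_1\le n_2\le n_3=\dots=n_6=n$. The capacity region consists of the nonnegative rates that satisfy*

$$\max\Big\{\sum_jR_{1j},\ \sum_jR_{j1}\Big\}\le n_1,\tag{3}$$

$$\max\Big\{\sum_{j\ge3}(R_{1j}+R_{2j}),\ \sum_{j\ge3}(R_{j1}+R_{j2})\Big\}+\max(R_{12},R_{21})\le n_2,\tag{4}$$

$$\sum_{i\ne j}(1-x^P_{ij})R_{ij}\le n\quad\text{for every }P\in\mathcal P.\tag{5}$$

The linear orders in (5) give the one-sided genie bounds, and the chevrons give the new ones.

Throughout, $E$ is the set of all messages and $S_r=\{1,\dots,r\}$. The set of messages sent by $i$ is $U_i$, and the set of messages sent or wanted by $i$ is $D_i$. Their unions over $i\in S$ are $U_S$ and $D_S$. For a vector $\rho$, we write $\rho(A)=\sum_{e\in A}\rho_e$.

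## III. Achievability

Let message $e$ consist of $k_e$ symbols of $\mathbb F_4$. As in linear index coding [12], a *decoding matrix* has one column for each symbol and one row for each symbol and each of its receivers $j$. That row is the symbol plus a linear combination of the symbols sent by $j$.

**Lemma 1.** *Let $M$ be a decoding matrix and $L$ a positive integer. Suppose that, for every $S$, the columns of the senders in $S$ have rank at most $Lm(S)$ and the rows of the receivers in $S$ have rank at most $Ln(S)$. Then the rates $k_e/L$ are achievable.*

*Proof.* In a block of $2L$ channel uses, each level carries $L$ symbols, and the uplink adds them over $\mathbb F_4$. Build a basis of the column space by taking the senders in order of increasing $m_i$. In this basis, the columns of node $i$ use only the first $Lm_i$ coordinates. Node $i$ can therefore send its contribution to $My$, where $y$ is the vector of all symbols, and the relay learns $My$.

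Build a basis of the row space by taking the receivers in order of increasing $n_j$. In the next block the relay sends the values of these basis rows, in order. The first $Ln_j$ of them span the rows of node $j$, which then removes its own symbols and decodes. The delay of one block is negligible. ∎

### A. The Bundle Scheme

Given weights satisfying (1) and (2), take $\lfloor L\lambda_b\rfloor$ copies of each $M_b$ on disjoint sets of symbols. Their direct sum is a decoding matrix, and ranks add. Lemma 1, with $L\to\infty$, proves achievability in Theorem 1.

### B. The Cancellation Scheme

Now let all messages be private, and view each symbol as an arc from its sender to its receiver. Call a subspace $\mathcal N$ of symbol vectors *admissible* if, on $\mathcal N$, each symbol entering a node is a linear combination of the symbols leaving that node. These relations form a decoding matrix whose kernel contains $\mathcal N$.

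On a directed cycle, the constant vectors form an admissible space of dimension 1. A *fence* $\Phi$ has six distinct nodes $v_1,v_2,v_3,w_1,w_2,w_3$ and the nine arcs $v_iw_i$ and $w_iv_j$ ($i\ne j$). Put $\theta_j$ on every arc at $v_j$, subject to $\theta_1+\theta_2+\theta_3=0$. This is an admissible space of dimension 2. It delivers nine symbols in seven transmissions, as in the example of [9].

The next lemma takes the place of a detour.

**Lemma 2.** *If two opposite arcs $e=ij$ and $f=ji$ are deleted, the largest dimension of an admissible space falls by at most one.*

*Proof.* On an admissible $\mathcal N$, write $y_f=\alpha y_e+\ell_i$ and $y_e=\beta y_f+\ell_j$. Here $\ell_i$ and $\ell_j$ are combinations of the other symbols leaving $i$ and $j$, respectively. Choose $c\in\mathbb F_4$ with $\alpha c\ne1$ and $c\ne\beta$, and impose $y_e=cy_f$. This costs at most one dimension and gives

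$$(1-\alpha c)y_f=\ell_i,\qquad (c-\beta)y_f=\ell_j.$$

So $y_e$ can be replaced by a multiple of $\ell_i$ in the relations of node $i$, and $y_f$ by a multiple of $\ell_j$ in those of node $j$. Deleting the two coordinates is then injective and leaves an admissible space. ∎

Let $\mathcal B$ be the polytope of vectors $x\ge0$ on the ordered pairs of six nodes with $x_{ij}+x_{ji}=1$ and $x_{ij}+x_{jk}+x_{ki}\ge1$ for distinct $i,j,k$. By transitivity, it contains $x^P$ for every partial order $P$.

**Lemma 3.** *If $x\in\mathcal B$ and $x(\Phi)\ge2$ for every fence $\Phi$, then $x$ is a convex combination of the points $x^P$, $P\in\mathcal P$.*

*Proof.* See the Appendix. ∎

Let $R$ satisfy (3)–(5). By rounding down and taking the closure, we may assume that $R$ is rational. Subtract $\mu=\min(R_{12},R_{21})$ from both $R_{12}$ and $R_{21}$, and call the result $R'$. Let $\sigma$ be the minimum of $x\cdot R'$ over the vectors $x$ in Lemma 3. Since $x\cdot R=x\cdot R'+\mu$, Lemma 3 and (5) give $\sigma+\mu\ge R(E)-n$.

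Linear programming duality gives rational weights on the 2-cycles, directed triangles and fences with three properties:

- The load on each arc $ij$ is at most $R'_{ij}$.
- The total weight, with fences counted twice, is $\sigma$.
- Only 2-cycles can have negative weight.

Multiply all rates and weights by a common denominator $L$. For each 2-cycle of weight $-k<0$, add $k$ pairs of opposite arcs to the multigraph $LR'$. The cycles and fences of positive weight now fit on disjoint arcs. Take the direct sum of their admissible spaces, with zero on the unused arcs, and remove the added pairs by Lemma 2. This leaves an admissible space of dimension at least $L\sigma$ for $LR'$.

Finally, add $L\mu$ copies of the 2-cycle on $\{1,2\}$. The decoding matrix has rank at most $L(R(E)-\mu-\sigma)\le Ln$. For $S\subseteq\{1,2\}$, the conditions of Lemma 1 follow from (3) and (4) by counting rows and columns, because each of these last 2-cycles has rank one. This proves achievability in Theorem 2.

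## IV. Upper Bounds Beyond the One-Sided Genie

### A. The Uplink and Downlink Inequalities

Take a sequence of codes with vanishing error probability, and let $Y_j$ be the sequence received by node $j$. We identify a set of messages with the corresponding random variables. Divide all joint entropies of the messages and the $Y_j$ by the block length, and pass to a subsequence along which they converge. We write $H$ and $I$ for the limits, which satisfy all Shannon inequalities.

Each $Y_j$ is a function of $Y_{j+1}$, so Fano's inequality gives

$$H(D_j\mid U_j,Y_r)=0\qquad(j\le r).\tag{6}$$

Since $H(Y_r)\le n_r$, the downlink gives

$$R(D_{S_r})-n_r\le H(D_{S_r}\mid Y_r).\tag{7}$$

For the uplink, let $Q=V\setminus S$. Given $U_Q$ and the past observations of the relay, the current inputs of the nodes in $Q$ are known. The other inputs affect only $m(S)$ levels. Hence $H(Y_K\mid U_Q)\le m(S)$, and with (6),

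$$R(U_S)-m(S)\le H(E\mid Y_K,D_Q).\tag{8}$$

### B. The Upper Bound for Four Nodes

We construct the weights of Theorem 1 from the entropies of the code.

A bundle is *$r$-closed* if it has a sender in $S_r$ and each of its receivers in $S_r$ is also one of its senders. It is *closed* if it is 4-closed, and *closed in $S$* if in addition all its senders lie in $S$. We have

$$u_b(S)\le|b\cap U_S|-\mathbf 1\{b\text{ closed in }S\},\qquad d_b(S_r)\le|b\cap D_{S_r}|-\mathbf 1\{b\ r\text{-closed}\}.\tag{9}$$

Indeed, the rows of the receivers in $S_r$ involve only the messages in $b\cap D_{S_r}$. Under either closure condition, every row concerned has exactly two ones in the counted columns, so these columns sum to zero.

Write $h(\cdot)=H(\cdot\mid Y_3)$. For $Q\subseteq V$ and $F\subseteq E$, define

$$\psi_Q(F)=h(U_4\mid D_Q,F)+h(E\mid D_Q,D_4,F).$$

By the chain rule and (6),

$$H(E\mid Y_4,D_Q)\le\psi_Q(\emptyset).\tag{10}$$

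Let $q$ be a node with the largest uplink gain. We will find weights satisfying (1) with equality and the following conditions.

- **(A)** The bundles closed in $V\setminus Q$ have weight at least $\psi_Q(\emptyset)$, whenever $Q=\emptyset$, $Q=\{q\}$ or $|Q|=2$.
- **(B)** The 3-closed bundles have weight at least $h(E)$.
- **(C)** $\sum_b\lambda_bd_b(S_2)\le n_2$.

These imply (2). Ranks increase with $S$, so in each direction it suffices to check the sets formed by the $r$ weakest nodes. For $r\ge2$, use (7)–(10) and (A)–(C), noting that $D_{S_3}=E$. For $r=1$, count columns and rows: (8) gives $R(U_i)\le m_i$, while (6) and (7) give $R(D_1\setminus U_1)\le n_1$.

Say that a vector $\rho$ *covers node $i$ given $Z$* if

$$\rho(A)\ge H(A\mid U_i\setminus A,Z)\quad\text{for all }A\subseteq U_i.$$

This property is preserved when $Z$ is enlarged. The next lemma uses the standard tight-set argument for polymatroids [14].

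**Lemma 4.** *Let $\rho$ cover node $i$ given $Z$. Let $G\subseteq E$ and $k\in V$. Then $\rho$ can be lowered on $U_i$ to a vector that covers node $i$ given $(Z,G)$ and vanishes on $G\cap U_i$, in such a way that:*

1. *the total rate released is at least $I(U_i;G\mid Z)$;*
2. *the rate released outside $D_k$ is at least $I(U_i;G\mid Z)-I(D_k;G\mid Z)$.*

*Proof.* The function $f(A)=H(A\mid U_i\setminus A,Z,G)$ is supermodular, and $\rho(A)\ge f(A)$. Lower the coordinates one at a time, each as far as these inequalities allow, starting with those outside $D_k$. Every processed coordinate lies in a tight set. Tight sets remain tight and are closed under union.

Once the coordinates outside $D_k$ have been processed, they all lie in one tight set $B$. Put $C=U_i\setminus B\subseteq D_k$. In terms of the original $\rho$, the rate released so far is

$$\rho(B)-f(B)\ge I(U_i;G\mid C,Z)=I(U_i;G\mid Z)-I(C;G\mid Z).$$

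This proves the second claim. At the end $U_i$ itself is tight, and the same calculation proves the first.

Finally, let $e\in G$ lie in a tight set $B$. Then $f(B\setminus\{e\})=f(B)$, which forces the final coordinate of $e$ to be zero. ∎

**Step 1: Multicast messages.** Start with $F=\emptyset$ and $\rho=R$, which covers every node given any $Z$. Perform four rounds, for $k=4,3,2,1$.

In round $k$, let $G=\bigcap_{i\ne k}D_i$ and apply Lemma 4 at every node. Nodes 1 and 2 use $Z=(Y_2,F)$ in rounds 4 and 3. In all other cases $Z=(Y_3,F)$. Put

$$\alpha=h(G\mid F),\qquad\beta=I(D_k;G\mid Y_3,F),\qquad\delta=I(U_4;G\mid Y_3,F).$$

Then $\beta,\delta\le\alpha$, and $\delta\le\beta$ if $k=4$. By (6) and Lemma 4, the released rates are as follows.

- Each $i\in S_3\setminus\{k\}$ releases at least $H(G\mid Z)\ge\alpha$. At least $H(G\mid D_k,Z)\ge\alpha-\beta$ of this lies outside $D_k$.
- If $k\ne4$, node $k$ releases at least $\beta$.
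- Node 4 releases at least $\delta$. At least $\delta-\beta$ of this lies outside $D_k$.

Equal amounts of rate from distinct senders can always be combined into bundles of that total weight, for instance by a product distribution. We use the released rate to form three types of bundles.

- Type 1 has weight $\alpha-\beta$, senders $S_3\setminus\{k\}$, and no message in $D_k$.
- Type 2 has weight $\beta$ and senders $S_3$.
- Type 3 is formed only in rounds 4 and 3. It has weight $H(G\mid Y_2,F)-\alpha$ and senders $\{1,2\}$.

Add a message of node 4 outside $D_k$ to weight $(\delta-\beta)^+$ of type 1. Add a message of node 4 to weight $\min(\delta,\beta)$ of type 2. All bundles of types 1 and 2 are 3-closed. Those that received a message of node 4 are closed and have weight $\delta$. If $k=4$, all bundles of type 1 are closed as well.

End the round by replacing $F$ with $F\cup G$. This has the following effects.

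- $h(E\mid F)$ falls by $\alpha$, the weight of types 1 and 2.
- $\psi_\emptyset(F)$ falls by $\delta+h(G\mid D_4,F)$. This is $\delta+\alpha-\beta$ if $k=4$ and $\delta$ otherwise, so it is matched by the new closed bundles.
- $\psi_{\{k\}}(F)$ falls by at most $h(G\mid D_k,F)=\alpha-\beta$, the weight of type 1.
- $\psi_Q(F)$ is unchanged if $Q$ contains a node other than $k$, because then $G\subseteq D_Q$.

**Step 2: Private messages.** Now $F$ is the set of all non-private messages. The vector $\rho$ vanishes on $F$ and covers every node given $(Y_3,F)$. Within this step, $h$ is also conditioned on $F$. For $i\notin J$, covering gives

$$\sum_{j\notin J\cup\{i\}}\rho_{ij}\ge h(U_i\mid D_J).\tag{11}$$

If $i\ne4$, the right side equals $h(D_i\mid D_J)$ by (6).

Let $\tau(S)$ be the minimum, over the linear orders of $S$, of the total $\rho$-weight of the forward arcs. Equivalently, it is the least weight of a set of arcs meeting every directed cycle in $S$. Put $\nu=\rho_{14}+\rho_{24}+\rho_{34}$. We claim that

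$$\psi_Q(F)\le\tau(V\setminus Q),\qquad h(E)\le\tau(S_3)+\nu.\tag{12}$$

Sum (11) along an order of $V\setminus Q$, with $J$ consisting of $Q$ and the earlier nodes. If $4\in Q$, the right sides sum to $h(E\mid D_Q)=\psi_Q(F)$. Otherwise, let $A$ be the set of nodes before 4. The right sides sum to

$$h(D_A,U_4\mid D_Q)+h(E\mid D_Q,D_A,D_4).$$

The first term is at least $h(U_4\mid D_Q)+h(D_A\mid D_Q,D_4)$, so the sum is at least $\psi_Q(F)$. If $Q=\emptyset$ and node 4 is last, the sum is $h(E)$. This proves (12).

Give each 2-cycle the weight $\min(\rho_{ij},\rho_{ji})$, and let $\omega(S)$ be the weight of the 2-cycles in $S$. Removing them lowers $\tau(S)$ by exactly $\omega(S)$. The remaining rates are supported on a tournament, possibly with some zero arcs. We pack its cycles so that, with the 2-cycles included, three conditions hold:

$$\text{total weight}\ge\tau(V),\quad \text{weight in }S_3\ge h(E)-\nu,\quad\text{weight in }V\setminus\{q\}\ge\psi_{\{q\}}(F).\tag{13}$$

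If the tournament is not strongly connected, it has at most one cycle. Give that cycle the largest possible weight. Then every $S$ contains weight $\tau(S)$, and (13) follows from (12).

Otherwise, the nodes can be named $i,j,k,l$ so that the arcs are $ij,jk,jl,kl,ki,li$. The only cycles are $ijk$, $ijl$ and $ijkl$. If $\{k,l\}\ne\{q,4\}$, at most one of the two triangles has node set $S_3$ or $V\setminus\{q\}$. Giving it the largest possible weight secures the last two conditions of (13), by (12).

If $\{k,l\}=\{q,4\}$, give the triangles $ijq$ and $ij4$ the respective weights

$$t=\big(h(E)-\nu-\omega(S_3)\big)^+,\qquad t'=\big(\psi_{\{q\}}(F)-\omega(V\setminus\{q\})\big)^+.$$

By (12), each weight is feasible alone. It remains to check the shared arc $ij$ when both are positive. Add (11) for the five node–set pairs $(i,\emptyset)$, $(q,\{i\})$, $(4,\{i,q\})$, $(j,\{q\})$ and $(i,\{j,q\})$:

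$$\begin{aligned}\nu+\rho_{ij}+\rho_{ji}+\rho_{iq}+\rho_{qj}+\rho_{i4}+\rho_{4j}&\ge h(D_i,D_q,U_4)+h(E\mid D_q)\\&=h(E)+h(D_i,U_4\mid D_q)\\&\ge h(E)+\psi_{\{q\}}(F).\end{aligned}\tag{14}$$

The last line uses $D_i\cup D_q\cup D_4=E$. Here $\omega(S_3)=\rho_{ji}+\rho_{iq}+\rho_{qj}$ and $\omega(V\setminus\{q\})=\rho_{ji}+\rho_{i4}+\rho_{4j}$. Hence $t+t'\le\rho_{ij}-\rho_{ji}$, as required.

In both cases, now increase the two triangles as far as possible, and then the 4-cycle. To get the first condition of (13), it suffices to find saturated arcs that meet every cycle and meet each cycle of positive weight exactly once.

- If $ij$ is saturated at the end, take $ij$.
- Otherwise, each triangle saturated an arc other than $ij$. If one of these is $jk$ or $li$, the 4-cycle has weight zero, and we take these two arcs.
- In the remaining case $ki$ and $jl$ are saturated, and the 4-cycle saturates $jk$, $kl$ or $li$. Take $\{jk,jl\}$, $\{ki,kl,jl\}$ or $\{ki,li\}$, respectively.

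This proves (13).

Each cycle is a closed bundle. Put all unused rate, including any left from Step 1, into bundles with one message. The rate $\nu$ entering node 4 now lies in cycles through 4 or in single-message bundles. These are 3-closed and contain one such arc each. So this step supplies 3-closed weight at least $h(E)$, still conditioned on $F$. Together with Step 1 and (12), we obtain (B), and (A) for $Q=\emptyset$ and $|Q|=2$.

**Step 3: The set $Q=\{q\}$.** Suppose all type 1 bundles of round $q$ are closed, as they are when $q=4$. Then they are closed in $V\setminus\{q\}$, and (A) for $\{q\}$ follows from Step 1 and (13).

Otherwise $q\ne4$. Take messages of $U_4\setminus D_q$ out of bundles that are not closed in $V\setminus\{q\}$, and add them to the non-closed type 1 bundles of round $q$. Transfer as much weight as possible.

Each receiving bundle becomes closed in $V\setminus\{q\}$, which makes up for any loss of closed weight among the donors. A donor that was 2-closed or 3-closed remains so, and no 2-cycle is a donor. Thus the conditions already proved are kept.

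If all these type 1 bundles are now closed, we are done as before. If not, all the rate of $U_4\setminus D_q$ lies in bundles closed in $V\setminus\{q\}$. These have weight $R(U_4\setminus D_q)\ge h(U_4\mid D_q)$. The bundles closed in $V\setminus\{q,4\}$ add at least $h(E\mid D_q,D_4)$. The sum is at least $\psi_{\{q\}}(\emptyset)$, which completes (A).

**Step 4: The two weakest receivers.** Let $F'$ and $\rho'$ be the values of $F$ and $\rho$ after rounds 4 and 3. Call the bundles formed in these two rounds *early*, and all others *late*. The early bundles are 2-closed and have weight $H(F'\mid Y_2)$. The late bundles contain at least $\rho'_e$ of each message $e\in U_{S_2}$.

A late bundle with several messages contains no message wanted by both 1 and 2. Such messages lie in $F'$, where $\rho'$ vanishes. Step 3 adds to a late bundle only when $q\in\{1,2\}$, and it adds only messages outside $D_q$.

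Let $b_0=\{12,21\}$. Split each larger late bundle containing $b_0$ into $b_0$ and single messages. Next, suppose two late bundles $b\ni12$ and $b'\ni21$, both different from $b_0$, have positive weight. Replace the largest possible equal weight of them by:

- the bundle $b_0$;
- a bundle $b''$ with one remaining message from each sender that still has one;
- single-message bundles for whatever is left.

Consider the property of being 3-closed, or of being closed in a given $S$. If a bundle containing $12$ or $21$ has this property, then both 1 and 2 are among its senders, and $b_0$ has the property too. If both $b$ and $b'$ have it, then $b''$ has all their senders and also has it. So (A), (B) and the claim of the previous paragraph are preserved.

Each replacement eliminates a late bundle other than $b_0$ containing $12$ or $21$, and creates none. The process therefore ends, and the late weight of $b_0$ is then at least $\min(\rho'_{12},\rho'_{21})$.

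Let $O$ be the set of messages in $U_{S_2}$ with no receiver in $S_2$. For a late bundle, $d_b(S_2)\le|b\cap D_{S_2}|-|b\cap O|$, by counting rows or, for a single message, columns. For $b_0$ the rank is one less than this. Using (9) for the early bundles,

$$\sum_b\lambda_bd_b(S_2)\le R(D_{S_2})-H(F'\mid Y_2)-\rho'(O)-\min(\rho'_{12},\rho'_{21}).\tag{15}$$

The vector $\rho'$ covers nodes 1 and 2 given $(Y_2,F')$. By (6),

$$H(D_{S_2}\mid Y_2,F')=H(U_1\mid Y_2,F')+H(U_2\mid D_1,Y_2,F')\le\rho'(O)+\rho'_{12}.$$

The same holds with $\rho'_{21}$. Hence the right side of (15) is at most $R(D_{S_2})-H(D_{S_2}\mid Y_2)$, which is at most $n_2$ by (7). This proves (C) and Theorem 1. ∎

### C. The Upper Bound for Six Nodes

For an undirected graph $A$ on $V$, let $W_A$ be the set of messages along its edges, in both directions. Put

$$\varphi(A)=H(W_A\mid E\setminus W_A,Y_6).$$

This function is supermodular and vanishes on the empty graph. To *eliminate* a node $j$ is to delete its edges, leaving a graph $A-j$. By (6),

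$$\varphi(A)\le\varphi(A-j)+\sum_{k:\,\{j,k\}\in A}R_{jk}.\tag{16}$$

Eliminating the nodes of the complete graph in a linear order $P$ gives $H(E\mid Y_6)\le x^P\cdot R$.

For the chevrons we insert one uncrossing step, as in the entropy bound for the pentagon in index coding [13]. Start with two complete graphs, and eliminate some nodes from each to get $A_1$ and $A_2$. Apply

$$\varphi(A_1)+\varphi(A_2)\le\varphi(A_1\cup A_2)+\varphi(A_1\cap A_2),$$

and continue eliminating until no edges remain. The orders of elimination are as follows.

| $P$ | First graph | Second graph | Union | Intersection |
|---|---|---|---|---|
| Chevron | 2, 4, 1 | 1, 3, 2 | 6, 3, 4 | 5 |
| Reversed chevron | 6, 5 | 5, 4 | 3, 6, 1, 4 | 2, 3 |

In the first row, (16) charges each of the arcs $13,15,16,24,25,26,35,45$ twice. In the second row, it charges each of their reverses twice. In both rows, the incomparable pairs $12,14,23,34,36,46,56$ are charged once in each direction, and nothing else is charged. Thus $2H(E\mid Y_6)\le2x^P\cdot R$. The argument applies under any relabeling, so (7) with $r=6$ gives (5).

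The bounds (3) and (4) are the usual genie bounds. Their uplink parts follow from (8) with $S=S_1,S_2$, since (16) bounds $\varphi$ of the edge $\{1,2\}$ by $\min(R_{12},R_{21})$. Their downlink parts follow from (7), since (6) gives $H(D_1\mid Y_1)\le R(U_1)$ and $H(D_{S_2}\mid Y_2)\le R(U_{S_2})-\max(R_{12},R_{21})$. This proves Theorem 2. ∎

## V. Numerical Examples

**Example 1 (a common message).** Take reciprocal gains $(4,5,6,6)$ with node 4 idle. Let $R_{(3,\{1,2\})}=4$, $R_{23}=2$, $R_{32}=R_{13}=1$, and let all other rates be zero. After relabeling, this is Example 2 of [8], which lies between the bounds of that paper.

For a bundle of these messages, $d_b(S_2)+d_b(V)$ is at least $|b|$, and at least $|b|+1$ if $b$ contains the common message. Theorem 1 therefore requires

$$2R_{(3,\{1,2\})}+R_{32}+R_{23}+R_{13}\le n_2+n_4.$$

This reads $12\le11$, so the tuple is not achievable.

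**Example 2 (non-reciprocal channels).** Take downlink gains $(3,3,3,4)$ and uplink gains $(3,3,4,3)$. Let $R_{12}=R_{23}=R_{31}=R_{24}=R_{41}=1$, with all other rates zero. This tuple satisfies the genie bounds of [6, Theorem 2]. If it were achievable, (7), (8) and (10) would give $h(E)\ge2$ and $\psi_{\{3\}}(\emptyset)\ge1$. But (14), with $\rho=R$ and $(i,j,q)=(1,2,3)$, bounds their sum by 2.

**Example 3 (the genie bounds are loose).** Take six nodes with all gains 16, and put rate 2 on each arc of the Möbius ladder

$$\Lambda=\{31,42,53,54,61,62,14,23,36,46,65\}.$$

A linear order has at most eight of these arcs in one direction [15], so all genie bounds hold. For the chevron, $x^P(\Lambda)=5/2$, and (5) requires $n\ge17$.

The proof of $H(E\mid Y_6)\le x^P\cdot R$ used only that each node can decode from $Y_6$ and its own messages. In the Gaussian network of [7], replace $Y_6$ by the relay's received sequence together with the downlink noises. With $n$ relay antennas, this carries at most $n\log\mathrm{SNR}+O(1)$ bits about the messages per channel use. So the degrees of freedom also obey (5), and the permutation bounds of [7] are not sufficient for $K\ge6$.

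**Example 4 (detours are not enough).** Put rate 2 on each arc of a fence. The fence code achieves this with all gains 14.

Let $x^\circ\in\mathcal B$ be the point of the partial order $v_j\prec w_i$ ($i\ne j$). By the triangle constraints of $\mathcal B$, a detour cannot decrease $\sum(1-x^\circ_{ij})R_{ij}$, which starts at 15. The Simple Ordering Scheme of [5] uses $\sum_{i<j}\max(R_{ij},R_{ji})$ levels, which is at least this sum. It therefore needs at least 15 levels after any detours.

## VI. Conclusions

For four nodes, superposing codes that use one message per sender achieves the deterministic capacity region for all multicast demands and all gains. For six nodes with private messages, reciprocal channels and equal four largest gains, the region is obtained by adding the chevron bounds to the genie bounds. Fence codes and cancellation achieve it. We have not determined the region for six nodes with arbitrary gains, or for five or more nodes with arbitrary multicast demands.

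## Appendix

We prove Lemma 3 using the following published result.

**The linear ordering polytope on six elements** ([16], with the inequalities from [15]). *The convex hull of the points $x^P$, over the linear orders $P$ of six elements, is the set of $x\in\mathcal B$ such that $x(\Phi)\ge2$ for every fence $\Phi$, and $x(\Lambda')\ge3$ for every relabeling $\Lambda'$ of $\Lambda$ or of its reverse.*

This description has 910 facets. The fence and ladder inequalities are usually written as $x(\Phi)\le7$ and $x(\Lambda')\le8$. The two forms are equivalent, because $x_{ij}+x_{ji}=1$ and both families are closed under reversal.

*Points that violate a fence inequality.* Fix a fence $\Phi$, and let $x^\circ$ be as in Example 4. We show that every $x\in\mathcal B$ with $x(\Phi)\le2$ is a convex combination of $x^\circ$ and linear orders. For $i\ne j$, define the nonnegative slacks

$$\begin{aligned}p_{ij}&=x_{w_iv_j},\\ s_{ij}&=x_{v_iw_i}+x_{w_iv_j}+x_{v_jv_i}-1,\\ t_{ij}&=x_{w_iv_j}+x_{v_jw_j}+x_{w_jw_i}-1.\end{aligned}$$

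They satisfy

$$c_{ij}:=s_{ij}+s_{ji}=t_{ij}+t_{ji}=x_{v_iw_i}+x_{v_jw_j}+p_{ij}+p_{ji}-1,$$

$$\varepsilon:=\sum_{i\ne j}p_{ij}+\sum_{i<j}c_{ij}=2x(\Phi)-3.$$

The slacks determine $x$. The $p$ and $c$ values give the three numbers $x_{v_iw_i}$, and then $s$ and $t$ give the remaining coordinates. All slacks vanish at $x^\circ$. For $\{i,j,k\}=\{1,2,3\}$, the following linear orders have $\varepsilon=1$.

- The order $v_k,w_i,v_i,w_j,v_j,w_k$ has $p_{ij}=1$ and all other slacks zero.
- The four orders $\{v_i,v_j\},w_k,v_k,\{w_i,w_j\}$ have $c_{ij}=1$. The order within the first braces selects which of $s_{ij},s_{ji}$ equals 1. The order within the second does the same for $t_{ij},t_{ji}$. All other slacks are zero.

Given $x$ with $\varepsilon\le1$, give weight $p_{ij}$ to each order of the first kind. When $c_{ij}>0$, give weight $st/c_{ij}$ to each order of the second kind, where $s$ and $t$ are the values at $x$ of its two selected slacks. Give weight $1-\varepsilon$ to $x^\circ$. This convex combination has the same slacks as $x$, so it equals $x$.

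*Points that violate a ladder inequality.* We use the rotation map of [17] at node 6:

$$x'_{ij}=x_{6i}+x_{ij}+x_{j6}-1,\qquad x'_{i6}=x_{6i},\qquad x'_{6i}=x_{i6}\qquad(i,j\ne6).$$

It is an affine involution of $\mathcal B$. It exchanges $x_{ij}\ge0$ with the constraint of the triangle $6,i,j$, and it preserves the triangle sums that avoid node 6. It also maps linear orders to linear orders, by exchanging the blocks before and after node 6.

Let $\Phi$ be the fence with $(v_1,v_2,v_3)=(3,4,6)$ and $(w_1,w_2,w_3)=(1,2,5)$. Since $x'_{ij}=x_{ij}+x_{6i}-x_{6j}$,

$$\begin{aligned}x'(\Phi)&=x(\{31,14,42,23,53,54\})+(2x_{65}-x_{63}-x_{64})+x_{61}+x_{62}+(1-x_{65})\\&=x(\Lambda)-1.\end{aligned}$$

The chevron point has $x(\Lambda)=5/2$, so its image has $\varepsilon=0$ and equals $x^\circ$. Now let $x\in\mathcal B$ have $x(\Lambda)<3$. Then $x'(\Phi)<2$, so $x'$ is a convex combination of $x^\circ$ and linear orders. Rotating back, $x$ is a convex combination of the chevron point and linear orders. The same holds after any relabeling or reversal.

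Finally, let $x$ satisfy the hypothesis of Lemma 3. If it satisfies all the ladder inequalities, it is a convex combination of linear orders by the published description. Otherwise the preceding paragraph applies. ∎

## References

[1] A. S. Avestimehr, S. N. Diggavi and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

[2] A. S. Avestimehr, M. A. Khajehnejad, A. Sezgin and B. Hassibi, "Capacity region of the deterministic multi-pair bi-directional relay network," *Proc. IEEE ITW*, 2009.

[3] M. Mokhtar, Y. Mohasseb, M. Nafie and H. El Gamal, "On the deterministic multicast capacity of bidirectional relay networks," *Proc. IEEE ITW*, 2010.

[4] A. Chaaban and A. Sezgin, "The capacity region of the linear shift deterministic Y-channel," arXiv:1106.3402.

[5] A. A. Zewail, M. Nafie, Y. Mohasseb and H. El Gamal, "The deterministic multicast capacity of 4-node relay networks," arXiv:1304.4464.

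[6] A. A. Zewail, Y. Mohasseb, M. Nafie and H. El Gamal, "Using network coding to achieve the capacity of deterministic relay networks with relay messages," arXiv:1404.4761.

[7] A. Chaaban and A. Sezgin, "Cyclic communication and the inseparability of MIMO multi-way relay channels," arXiv:1510.03380.

[8] M. S. Ibrahim, M. Nafie and Y. Mohasseb, "On the capacity region of the deterministic Y-channel with common and private messages," arXiv:1801.04352.

[9] M. J. Neely, A. S. Tehrani and Z. Zhang, "Dynamic index coding for wireless broadcast networks," arXiv:1108.1977.

[10] H. Yu and M. J. Neely, "Duality codes and the integrality gap bound for index coding," arXiv:1307.2295.

[11] L. Ong, C. K. Ho and F. Lim, "The single-uniprior index-coding problem: The single-sender case and the multi-sender extension," arXiv:1412.1520.

[12] Z. Bar-Yossef, Y. Birk, T. S. Jayram and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

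[13] A. Blasiak, R. Kleinberg and E. Lubetzky, "Index coding via linear programming," arXiv:1004.1379.

[14] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[15] M. Grötschel, M. Jünger and G. Reinelt, "Facets of the linear ordering polytope," *Math. Programming*, vol. 33, pp. 43–60, 1985.

[16] G. Reinelt, "A note on small linear-ordering polytopes," *Discrete Comput. Geom.*, vol. 10, pp. 67–78, 1993. See also the entry LOP(6) of the SMAPO library, Universität Heidelberg.

[17] G. Bolotashvili, M. Kovalev and E. Girlich, "New facets of the linear ordering polytope," *SIAM J. Discrete Math.*, vol. 12, 1999.
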